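# How Well Do E-Values Explore? An Exact Competitive Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

E-values generalize visit counters by propagating them along trajectories with a discount factor $\gamma_E$. Existing guarantees do not say what this propagation achieves. We compare an agent that acts greedily on its E-values with the fastest possible way of sampling every state-action pair many times. In deterministic MDPs, as the step size tends to zero, the worst-case ratio is exactly $1/(1-\max_{0\le\theta\le1}\theta\gamma_E^\theta)$. It tends to 1 as $\gamma_E\downarrow0$, although it is infinite at $\gamma_E=0$. In deterministic episodic MDPs the ratio is 1 for all step sizes and discounts in $(0,1)$. In stochastic MDPs the rule can be exponentially slow for every $\gamma_E$, but delayed updates with a geometric mean restore the deterministic bound.

## 1. Introduction

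A reinforcement learning (RL) agent can evaluate an action only by trying it, and it can try the action only after travelling to the right state. Most of the cost of exploration may lie in this travel. Random action selection ignores that cost. So does choosing the least-tried action, which can take exponentially long to reach the end of a chain.

Choshen et al. (2018) introduced E-values to make counters look ahead. An E-value starts at 1 and is learned with zero reward and a discount $\gamma_E$. Its logarithm acts as a counter that advances slowly when the action leads somewhere unfamiliar. Oh & Iyengar (2018) added an E-value bonus to Delayed Q-learning. Their experiments depend strongly on $\gamma_E$, while their PAC bound does not depend on it at all.

We ask how much of an agent's travel is wasted when E-values alone direct it, and we determine the answer as a function of $\gamma_E$. For long-run coverage, weak propagation is best. With small positive $\gamma_E$, this one-line rule covers any strongly connected directed graph almost as efficiently as an optimal Chinese postman tour. We also identify why the rule fails under random transitions, and repair it without building a model.

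## 2. Preliminaries

### 2.1 Markov decision processes

Let $M$ be a finite MDP with $S\ge2$ states and $Z$ state-action pairs. The available actions may depend on the state. Rewards play no role, so we write $\gamma$ for $\gamma_E$. A pair $z=(s,a)$ has state $z^-=s$ and transition distribution $T(\cdot\mid z)$. If its transition is deterministic, $z^+$ is its successor.

Except in Theorem 3, $M$ is communicating with diameter $D$: any state can be reached from any other in expected time at most $D$.

For a function $h$ on states and a function $f\ge0$ on pairs, let $\mathrm{sp}(h)=\max h-\min h$, $|f|=\sum_z f(z)$, and

$$\nabla h(z)=\sum_{s'}T(s'\mid z)h(s')-h(z^-),\qquad \mathrm{imb}(f)=\max_{0\le h\le1}\Big|\sum_z f(z)\nabla h(z)\Big|.$$

We call $f$ a *flow* if $\mathrm{imb}(f)=0$, that is, if inflow equals outflow at every state. Directly from the definition,

$$\Big|\sum f\,\nabla h\Big|\le\mathrm{imb}(f)\,\mathrm{sp}(h),\qquad \mathrm{imb}(f)\le\mathrm{imb}(f')+\|f-f'\|_1.$$

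The visit counts of a trajectory in a deterministic MDP have $\mathrm{imb}\le1$. Optional stopping along a fastest route between two states gives

$$\nabla h\ge-c\ \text{ everywhere}\quad\Longrightarrow\quad \mathrm{sp}(h)\le cD. \tag{1}$$

### 2.2 Cover time

**Definition 1.** The *cover time* $\tau(b)$ is the number of steps until every pair has been played at least $b$ times. The *optimal cover cost* is
$$C^*=\min\{|f|:\ f\text{ is a flow and }f\ge1\}.$$

Let $f^*$ be a minimizer. Playing each pair and then returning to its state shows that $Z\le C^*\le Z(D+1)$. In a deterministic MDP, $C^*$ is the length of an optimal directed Chinese postman tour (Edmonds & Johnson, 1973).

Every agent, even one that knows $M$, has $\mathbb E\,\tau(b)\ge C^*b-D$. Indeed, linear programming duality gives an $h$ with $1+\nabla h\ge0$ and $\sum_z(1+\nabla h(z))=C^*$. The bound follows by summing $1+\nabla h$ along the trajectory and using (1).

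### 2.3 Previous coverage results

Playing the least-tried action in a fixed cyclic order is the rotor-router walk. On Eulerian graphs it settles into an Euler tour and is therefore optimal (Bhatt et al., 2002; Yanovski et al., 2003). On other directed graphs it can be exponentially slow. Koenig & Simmons (1996) showed that optimistically initialized Q-learning with unit step size finds a goal in a deterministic MDP in $O(SZ)$ steps. That is a worst-case bound and makes no comparison with $C^*$.

The known instance-dependent guarantees use a model and a planner. GOSPRL (Tarbouriech et al., 2021) achieves $\tau(b)=\tilde O(ZDb+D^{3/2}SZ)$, whose leading term can exceed $C^*b$ by a factor of $D$. For episodic MDPs, Tirinzoni et al. (2022) identified the minimum flow as the benchmark, and CovGame (Al-Marjani et al., 2023) attains it within a factor of 64 for uniform requirements, up to lower-order terms. Cheung (2019) optimizes general concave functions of the visit frequencies. This yields the optimal leading constant, with smaller lower-order terms than ours, but requires an estimated transition model.

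To our knowledge, no local counter-based rule was known to approach $C^*$ on all directed graphs, and no competitive ratio was known for E-values.

### 2.4 E-values

Initially $E\equiv1$. Let $V(s)=\max_aE(s,a)$. After playing $z$ and reaching $s'$, the agent sets

$$E(z)\leftarrow(1-\alpha)E(z)+\alpha\gamma V(s'). \tag{2}$$

This is the update of Choshen et al. (2018) with the off-policy target used by Oh & Iyengar (2018). The *generalized counter* $\log_{1-\alpha}E(z)$ equals the visit count when $\gamma=0$. Unless stated otherwise, $\alpha,\gamma\in(0,1)$.

### 2.5 Delayed updates

Delayed Q-learning (Strehl et al., 2006) collects a batch of $m$ transitions before changing a value, and each change has a minimum size. Oh & Iyengar (2018) batch the E-values as well, taking the arithmetic mean of the targets $\gamma V(s')$. Their agent maximizes the Q-value plus an increasing function of the E-value. When the Q-values do not distinguish the actions, it therefore maximizes $E$. We study this reward-free behavior.

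## 3. E-Greedy Exploration

The *E-greedy agent* plays an action maximizing $E(s,\cdot)$, with arbitrary tie-breaking, and applies (2). For stochastic MDPs we also study the following variant, which stores three numbers per pair.

**Algorithm 1: Geometric Delayed E-Greedy**

> **Input:** $\gamma,\alpha,m,\kappa$.
>
> For all $z$, set $E(z)=1$, $\mathrm{sum}(z)=0$ and $\mathrm{cnt}(z)=0$. At each step, in state $s$:
>
> 1. Play $z=(s,a)$ with $a\in\arg\max E(s,\cdot)$ and observe $s'$.
> 2. Add $\ln V(s')$ to $\mathrm{sum}(z)$ and add 1 to $\mathrm{cnt}(z)$.
> 3. If $\mathrm{cnt}(z)=m$, let $\tilde E=\gamma\exp(\mathrm{sum}(z)/m)$, set
> $$E(z)\leftarrow(1-\alpha)E(z)+\alpha\min\{\tilde E,\,(1-\kappa)E(z)\},$$
> and reset $\mathrm{sum}(z)$ and $\mathrm{cnt}(z)$ to 0.

### 3.1 Update Criteria

Suppose that $M$ is deterministic and $\gamma$ is small. Under (2), a visit advances the generalized counter almost in full, unless $V(z^+)/V(z^-)$ is comparable to its largest possible value, $1/\gamma$. Steps along shortest routes to neglected states are thus counted at a discount, and the agent sends its surplus traffic along them. In effect, $\log_\gamma V$ approximates a dual solution of the linear program for $C^*$.

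The dual constraints involve the expectation of $\ln V$, which is why Algorithm 1 takes a geometric mean. The floor $\kappa$ makes every update a decrease of at least a fixed relative size, whatever the sampling noise.

### 3.2 Main Theoretical Results

Let $\Lambda=\ln\frac1{\gamma(1-\gamma)}$ and

$$\rho=\rho(\gamma)=\frac1{1-\max_{0\le\theta\le1}\theta\gamma^\theta}=
\begin{cases}\dfrac1{1-\gamma}&\text{if }\gamma\ge1/e,\\[2ex]\Big(1-\dfrac1{e\ln(1/\gamma)}\Big)^{-1}&\text{if }\gamma\le1/e.\end{cases}$$

All proofs are in Appendix A. Throughout, $0<\epsilon\le1/10$.

**Theorem 1.** *Let $M$ be deterministic, $W=\lceil16\rho S^2DZC^*/\epsilon^3\rceil$ and $\alpha\le W^{-3}$. For every $b$, the E-greedy agent satisfies*

$$\tau(b)\le(1+6\epsilon)\,\rho\,C^*b+\frac{10\rho\Lambda SD(C^*)^2}{\alpha\epsilon^2}.$$

Taking $\gamma=e^{-1/\epsilon}$ and $\alpha=W^{-3}$ gives $\tau(b)\le(1+O(\epsilon))C^*b+\mathrm{poly}(Z,1/\epsilon)$. The next theorem finds the ratio in each MDP and shows that $\rho$ cannot be improved.

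**Theorem 2.** *Every deterministic $M$ has a unique positive flow of the form $\mu=1/(1-\gamma e^{-\nabla h})$. The E-greedy agent satisfies*

$$\mathrm{CR}(M,\gamma):=\lim_{\alpha\to0}\limsup_{b\to\infty}\frac{\tau(b)}{C^*b}=\frac{|\mu|}{C^*\min_z\mu(z)},$$

*and the same holds with $\liminf$. Moreover, $\sup_M\mathrm{CR}(M,\gamma)=\rho(\gamma)$, where the supremum is over deterministic communicating MDPs.*

For episodic problems, neither parameter needs to be small. A *deterministic episodic MDP* is an acyclic graph in which every state is reachable from a start state $s_0$ and every maximal path ends at a terminal state $\bot$. We set $V(\bot)=0$.

Call a set $U\ni s_0$ of nonterminal states *closed* if it contains all ancestors of its members, and let $\partial U$ be the set of pairs leaving it. The *width* is $w=\max_U|\partial U|$. Each episode uses exactly one pair of $\partial U$, so any agent needs at least $wb$ episodes to play every pair $b$ times.

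**Theorem 3.** *In a deterministic episodic MDP, for all $\alpha,\gamma\in(0,1)$, the E-greedy agent plays every pair $b$ times within $wb+O(\log b)$ episodes. The implied constant depends on $M$, $\alpha$ and $\gamma$.*

Choshen et al. (2018) observed in simulations on trees that one sweep of the leaves adds about 1 to the generalized counter at the root. Theorem 3 extends this picture to all acyclic graphs, with the width in place of the number of leaves.

Theorem 1 does not extend to random transitions.

**Theorem 4.** *For every $\gamma$ and all sufficiently large $S$, there is a communicating MDP with $S$ states and $C^*\le6S/(1-\gamma)$ in which the following holds. For $b=\lceil\alpha^{-2}\rceil$, the E-greedy agent has $\tau(b)\ge\frac12\gamma^{(3-S)/2}\,b$ with probability tending to 1 as $\alpha\to0$.*

Algorithm 1 removes this obstruction.

**Theorem 5.** *Let $M$ be any communicating MDP, $b\ge1$ and $\delta\in(0,1)$. Choose $0<\kappa\le1/(4C^*)$ and an integer $W\ge20\rho\Lambda S^2Z^2D/(\kappa^2\epsilon^3)$. Run Algorithm 1 with $\alpha=W^{-3}$ and $m=\lceil6W^4\ln(Wb/\delta)\rceil$. With probability at least $1-\delta$,*

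$$\tau(b)\le(1+6\epsilon)\,\rho\,C^*b+3\Lambda mW^4.$$

Since $C^*\le Z(D+1)$, the parameters can be set from $S$, $Z$ and an upper bound on $D$. With $\gamma=e^{-1/\epsilon}$, this model-free algorithm is within a factor $1+O(\epsilon)$ of optimal in every communicating MDP, up to an additive polynomial in $Z$, $D$, $1/\epsilon$ and $\ln(b/\delta)$.

## 4. Examples

Table 1 evaluates $\rho$, including at the five discounts tested by Oh & Iyengar (2018). Their experiments favor large $\gamma$. They measure reward over a fixed horizon in a stochastic chain, so they do not conflict with these values.

**Table 1.** Worst-case ratio of the E-greedy cover time to the optimum in deterministic MDPs.

| $\gamma$ | 0.99 | 0.90 | 0.75 | 0.50 | 0.25 | 0.10 | 0.01 | $\downarrow0$ | 0 |
|---|---|---|---|---|---|---|---|---|---|
| ratio | 100 | 10 | 4 | 2 | 1.36 | 1.19 | 1.09 | 1 | $\infty$ |

**The reset chain.** This standard example gives the last entry. Start at state 1. Each of the states $1,\dots,S$ has one action leading to state 1 and one leading to the next state, cyclically. At $\gamma=0$ the two actions' counts differ by at most 1. Hence $\tau(b)\ge2^{S-1}b$, whereas $C^*\le2S^2$.

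**Parallel routes.** This family attains $\rho$ in the limit. Fix $\theta\in(0,1)$. From a hub $s_1$ to a hub $s_2$ run $r$ long paths with $\ell$ edges each and one short path with $\ell'=\lceil(1-\theta)\ell\rceil$ edges. The paths are internally disjoint. There are $k=\lfloor r/(1-\gamma^\theta)\rfloor$ actions leading from $s_2$ directly to $s_1$. An optimal tour sends all its surplus trips along the short path, while E-greedy sends almost all of them along the long ones.

**The lottery chain.** This MDP proves Theorem 4. The states are $0,\dots,\ell$, with $\ell=S-1$, and the agent starts at 0. Each $i<\ell$ has a forward action to $i+1$. State $\ell$ has $k=\lceil1/(1-\sqrt\gamma)\rceil+2$ actions returning to 0. State 0 also has a gamble, which moves to $\ell$ with probability $p=2\gamma^{\ell/2-1}$ and otherwise stays at 0. Since $p\gg\gamma^\ell$, arithmetic averaging prefers the gamble to the walk.

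## 5. Conclusion

For small step sizes in deterministic MDPs, E-values approximately solve the optimal coverage problem, and $\gamma_E$ determines the exact worst-case factor. The same upper bound holds in all communicating MDPs when updates are delayed, averaged geometrically and given a minimum size.

These results concern the rate of reward-free coverage. The polynomials in Theorems 1 and 5 are large, and the constant in Theorem 3 may be exponential in $S$. We have not determined the ratio for large step sizes in continuing problems.

## A. Analysis

We divide time into short blocks. A duality argument shows that the fastest state counter advances quickly in a typical block. A potential argument shows that, in most blocks, all state counters advance at nearly the same speed. Using a dual objective as a potential is a familiar idea from network rate control (Kelly et al., 1998).

Let $g=\ln(1/\gamma)$ and $G=\max\{1,g\}\le\Lambda$. At any time, define

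$$L(z)=-\ln E(z),\qquad h(s)=-\ln V(s),\qquad d(z)=L(z)-h(z^-),\qquad x=g+\nabla h-d.$$

The *lead* $d(z)$ is nonnegative, and it is zero whenever $z$ is selected. We write $\Delta$ for the change of a quantity over a block and $v=\Delta h/\alpha$ for the *speeds* of the states. Their extremes are $v_{\min}$ and $v_{\max}$.

The constant $\rho$ enters through the inequality

$$e^{-\xi}(\xi+G-g)\le e^{-\min\{1,g\}}=G(1-1/\rho)\qquad(\xi\in\mathbb R), \tag{3}$$

which is $1+t\le e^t$ at $t=\xi-\min\{1,g\}$.

The first lemma will show that unequal speeds increase the potential.

**Lemma 1.** *Let $v\ge0$ be a function on states, let $0<u\le1$ be a function on pairs, and put $f(z)=v(z^-)/u(z)$. Then*

$$\sum_z\frac{\nabla v(z)}{u(z)}\ge\Gamma(v)-S\,\mathrm{imb}(f),\qquad\text{where }\ \Gamma(v)=\frac{(v_{\max}-v_{\min})^2}{SD\,v_{\max}},\quad\Gamma(0)=0.$$

*Proof.* Let $v_1<v_2<\cdots$ be the distinct values of $v$. For consecutive values, put $c_i=v_{i+1}-v_i$ and $\chi_i=\mathbf 1\{v>v_i\}$, and define

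$$U_i=\sum_{v(z^-)\le v_i}\frac{\nabla\chi_i(z)}{u(z)},\qquad U_i'=\sum_{v(z^-)>v_i}\frac{-\nabla\chi_i(z)}{u(z)}.$$

All summands are nonnegative. Applying (1) to $-\chi_i$ gives $\max\nabla\chi_i\ge1/D$, so $U_i\ge1/D$. Also,

$$-\mathrm{imb}(f)\le\sum f\,\nabla\chi_i\le v_iU_i-v_{i+1}U_i'.$$

Hence $v_{i+1}(U_i-U_i')\ge c_i/D-\mathrm{imb}(f)$. Multiplying by $c_i/v_{i+1}\le1$ gives

$$c_i(U_i-U_i')\ge\frac{c_i^2}{Dv_{\max}}-\mathrm{imb}(f).$$

Since $v=v_1+\sum_ic_i\chi_i$, the left sides sum to $\sum\nabla v/u$. The Cauchy–Schwarz inequality completes the proof. ∎

### A.1 Deterministic MDPs

Assume the hypotheses of Theorem 1. Here $e^{-x(z)}=\gamma V(z^+)/E(z)$. Put $u=1-e^{-x}$. Playing $z$ multiplies $E(z)$ by $1-\alpha u(z)$. When $u(z)>0$, it therefore raises $L(z)$ by an amount between $\alpha u(z)$ and $\alpha(1+\alpha)u(z)$.

Our potential is

$$F=\sum_z\phi(x(z)),\qquad\phi(x)=\int_g^x\frac{d\xi}{1-e^{-\xi}}=\ln\frac{e^x-1}{e^g-1}.$$

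It starts at 0.

**Lemma 2.** *The following hold at all times.*

1. *$x>0$, the functions $L$ and $h$ are nondecreasing in time, and $\mathrm{sp}(h)\le gD$.*
2. *In one step, $e^x-1$ and $u$ are multiplied by at least $1-\alpha$ at the played pair, and do not decrease at other pairs.*
3. *$d\le\alpha\frac{1+\alpha}{1-\alpha}u$.*
4. *$F\le\Lambda C^*$, and $F$ falls by at most $2\alpha$ per step.*

*Proof.* With $V$ held fixed, (2) multiplies $E(z)-\gamma V(z^+)$, and hence $e^{x(z)}-1$, by $1-\alpha$. By induction $x(z)$ stays positive and $E(z)$ decreases. The resulting decrease of $V$ can only raise $x$. The map from $e^x-1$ to $u$ is $t\mapsto t/(1+t)$, which is increasing, concave and zero at 0. Together with (1), this proves parts 1 and 2.

The lead of $z$ is at most the last increment of $L(z)$. Since just before that increment, $u(z)$ has been multiplied by at least $1-\alpha$. This proves part 3.

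Finally, $\phi(x)\le x+\ln\frac1{1-\gamma}$ and $\sum x\le\sum f^*x\le gC^*$. This and part 2 give part 4. ∎

Divide time into blocks of $W$ steps, and let $n(z)$ count the plays of $z$ in a block. Put $\bar v=W/(\rho C^*)$, so that $\bar v\ge16S^2DZ/\epsilon^3$.

Call a block *steady* if, for each $z$, the largest and smallest values of $u(z)$ on it, endpoints included, have ratio at most $e^{1/W}$.

**Lemma 3.** *In a steady block, for any $\bar u(z)$ between the extreme values of $u(z)$,*

$$\left|\frac{v(z^-)}{\bar u(z)}-n(z)\right|\le4. \tag{4}$$

*Moreover, $\Delta F\ge\alpha(\Gamma(v)-6SZ)$ and $v_{\max}\ge\bar v-5$.*

*Proof.* Each increment of $L(z)$ differs from $\alpha\bar u(z)$ by at most $2\alpha\bar u(z)/W$, and there are $n(z)\le W$ increments. The leads at both ends of the block lie in $[0,2\alpha\bar u(z)]$. Since $\alpha v(z^-)=\Delta L(z)-\Delta d(z)$, we obtain (4).

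By the mean value theorem, for some such $\bar u$,

$$\Delta F=\sum_z\frac{\alpha\nabla v(z)-\Delta d(z)}{\bar u(z)}.$$

By (4), $f(z)=v(z^-)/\bar u(z)$ has $\mathrm{imb}(f)\le1+4Z\le5Z$. Lemma 1 gives $\Delta F\ge\alpha(\Gamma(v)-5SZ-2Z)$, which is the second claim.

For the last claim, evaluate $h,x,d,u$ at the start of the block and put

$$y=G+\nabla h=x+d+G-g\ge0.$$

Then $\sum y\le\sum f^*y=GC^*$ and $\sum ny\ge GW-gD$. By (4), $nu\le v_{\max}+4$. By (3), $(1-u)y\le G(1-1/\rho)+2\alpha$. Splitting $ny=nuy+n(1-u)y$ yields

$$GW-gD\le(v_{\max}+4)GC^*+GW(1-1/\rho)+2\alpha W.$$

Thus $W/\rho\le(v_{\max}+4)C^*+D+1$. The claim follows because $D+1\le S\le C^*$. ∎

Call a block *balanced* if it is steady and $v_{\min}\ge(1-\epsilon)v_{\max}$. Next we show that most blocks are balanced.

**Lemma 4.** *Let $t_0=5\rho\Lambda SD(C^*)^2/(\alpha\epsilon^2)$. Among the first $J$ blocks, at most $2\epsilon J+t_0/W$ are not balanced.*

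*Proof.* Let $J_1$ count the unsteady blocks and $J_2$ the steady blocks that are not balanced.

Each $\ln u(z)$ starts at $\ln(1-\gamma)$ and stays negative. By Lemma 2, their total decrease is at most $JW\ln\frac1{1-\alpha}$. Their total variation is therefore at most $3\alpha JW+Z\Lambda$. Each unsteady block contributes at least $1/W$, so

$$J_1\le3\alpha JW^2+WZ\Lambda\le\frac{3J}W+\frac{\Lambda C^*}{\alpha W^2}.$$

A block counted by $J_2$ has $\Gamma(v)\ge\epsilon^2\bar v/(2SD)$. Summing the changes in $F$ gives

$$J_2\frac{\epsilon^2\bar v}{2SD}\le\frac{\Lambda C^*}\alpha+6SZJ+2WJ_1\le\frac{2\Lambda C^*}\alpha+8SZJ.$$

Hence $J_2\le\epsilon J+4t_0/(5W)$. Also $J_1\le\epsilon J+t_0/(5W)$. ∎

*Proof of Theorem 1.* In a balanced block, Lemma 3 gives $n(z)\ge v_{\min}-4\ge(1-2\epsilon)\bar v$ for every $z$. By Lemma 4, after $J$ blocks each pair has been played at least

$$\frac{1-2\epsilon}{\rho C^*}\big((1-2\epsilon)JW-t_0\big)$$

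times. Therefore

$$\tau(b)\le\frac{\rho C^*b}{(1-2\epsilon)^2}+\frac{t_0}{1-2\epsilon}+W\le(1+6\epsilon)\rho C^*b+2t_0.\qquad∎$$

*Proof of Theorem 2.* Let $B(\xi)=1/(1-e^{-\xi})$ for $\xi>0$. The required form is $\mu=B(g+\nabla h)$.

*Uniqueness.* Two such flows satisfy $\sum(\mu-\mu')(\nabla h-\nabla h')=0$. Since $B$ is strictly decreasing, each term is nonpositive and vanishes only if $\mu(z)=\mu'(z)$. So $\mu=\mu'$.

*Existence and convergence.* Let $\alpha\to0$, and let $\epsilon\to0$ slowly enough that $\alpha\le W^{-3}$. For each $\alpha$ choose any balanced block. Take $h$ at its start, shifted to have minimum 0.

Both $h$ and $n/v_{\max}$ stay bounded, and $v_{\max}\to\infty$. Let $(h,\mu)$ be a limit point. Since $\mathrm{imb}(n)\le1$, $\mu$ is a flow. Since $d\to0$ and $v/v_{\max}\to1$, (4) gives $\mu\,(1-\gamma e^{-\nabla h})=1$. This proves existence.

By uniqueness, $n/W\to\mu/|\mu|$ uniformly over balanced blocks. The remaining blocks have upper density at most $2\epsilon$. So the lower and upper long-run frequencies of each pair $z$ both tend to $\mu(z)/|\mu|$. This proves the formula for $\mathrm{CR}$, and Theorem 1 gives $\mathrm{CR}\le\rho$.

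*Tightness.* Take the parallel routes of Section 4, where $k=\lfloor rB(\theta g)\rfloor$. For large $r$ we have $k>(r+1)B(g)$. Put flow 1 on each return action and each long path, and flow $k-r$ on the short path. This shows that

$$C^*\le k+r\ell+(k-r)\ell'.$$

The flow $\mu$ is constant along each path, and hence so is $\nabla h$. With $\sigma=h(s_1)-h(s_2)>-g$, its values are

$$\mu_{\rm long}=B(g-\sigma/\ell),\qquad\mu_{\rm short}=B(g-\sigma/\ell'),\qquad\mu_{\rm ret}=B(g+\sigma).$$

Conservation gives $r\mu_{\rm long}+\mu_{\rm short}=k\mu_{\rm ret}>k$.

Let $\ell\to\infty$ with $r$ fixed. If $\sigma$ stayed bounded along a subsequence, the left side would tend to $(r+1)B(g)<k$. So $\sigma\to\infty$ and $\min\mu\to1$.

If $\mu_{\rm short}\le\sqrt r$, then $\mu_{\rm long}\ge(k-\sqrt r)/r$. Otherwise $\sigma/\ell'>g-\zeta$, where $\zeta=B^{-1}(\sqrt r)\to0$ as $r\to\infty$, and then $\mu_{\rm long}\ge B(\theta g+\zeta)$. In both cases $\mu_{\rm long}\ge B(\theta g)-o(1)$ as $r\to\infty$, uniformly in $\ell$.

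Now use $|\mu|\ge r\ell\mu_{\rm long}$, and let $\ell\to\infty$ and then $r\to\infty$:

$$\sup_M\mathrm{CR}(M,\gamma)\ge\frac{B(\theta g)}{1+(B(\theta g)-1)(1-\theta)}=\frac1{1-\theta\gamma^\theta}.$$

Taking the supremum over $\theta\in(0,1)$ finishes the proof. ∎

### A.2 Episodic MDPs

*Proof of Theorem 3.* Put $N(z)=\log_{1-\alpha}E(z)$, $N(s)=\min_aN(s,a)$, $N(\bot)=\infty$ and $c=\log_{1-\alpha}\gamma$.

As in Lemma 2, $E(z)\ge\gamma V(z^+)$ always holds. So $N$ is nondecreasing and $N(z)\le N(z^+)+c$. A play raises $N(z)$ by at most 1. Consequently $N(z)\le N(z^-)+1$, and

$$\#\{\text{plays of }z\}\ge N(z)\ge N(s_0)-cS. \tag{5}$$

Fix a number $K$ of episodes and let $\omega=1+(\ln K)/\alpha$. Call $z$ *open* if $N(z^+)\ge N(z)+\omega$. Playing an open pair multiplies $E(z)$ by at most $(1-\alpha)(1+\alpha/K)\le(1-\alpha)^{1-1/K}$. It thus raises $N(z)$ by at least $1-1/K$.

Let $A=\omega+(w+1)(cS+2)$, $a_1=0$ and $a_{j+1}=(w+1)(a_j+A)$. For closed $U$, define

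$$\Phi_U=wN(s_0)+\sum_{z\in\partial U}\big(N(z)-N(s_0)\big)-a_{|U|},\qquad\Phi=\min_U\Phi_U.$$

Each $\Phi_U$ is nondecreasing because $|\partial U|\le w$. Taking $U=\{s_0\}$ shows that $\Phi\le wN(s_0)+w$.

We claim that if $\Phi_U<\Phi+1$, then every pair in $\partial U$ is open. For such a $U$, the bound on $\Phi$ and (5) give

$$N(z)-N(s_0)\le a_{|U|}+w+1+wcS\qquad(z\in\partial U).$$

Suppose some $z\in\partial U$ is not open. Form the closed set $U'$ by adding $z^+$ and its ancestors to $U$. Each $z'\in\partial U'\setminus\partial U$ has

$$N(z')\le N(z^+)+cS+1\le N(z)+\omega+cS+1.$$

Hence $N(z')-N(s_0)\le a_{|U|}+A$ for all $z'\in\partial U'$. Using (5) again,

$$\Phi_{U'}\le wN(s_0)-a_{|U|}-A\le\Phi_U-1<\Phi,$$

a contradiction. This proves the claim.

Every episode crosses every $\partial U$, so $\Phi$ rises by at least $1-1/K$ per episode. Initially $\Phi\ge-a_S$. After $K$ episodes,

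$$wN(s_0)\ge K-1-w-a_S=K-O(\log K).$$

The theorem now follows from (5). ∎

### A.3 Stochastic MDPs

*Proof of Theorem 4.* Take the lottery chain, with $S$ large enough that $p<1$. Put flow 1 on the gamble and on each return action, and flow $k-p$ on the forward path. This gives $C^*\le kS+1\le6S/(1-\gamma)$.

Every deterministic pair satisfies $E(z)\ge\gamma V(z^+)$ at all times. Updates of deterministic pairs preserve this, as in Lemma 2. A gamble raises $V(0)$ to at most $\max\{V(0),\gamma V(\ell)\}$, which also preserves it. In particular, $V(\ell)$ never increases.

Let $I_1,I_2,\dots$ be the independent success indicators of the gambles. After $j$ gambles,

$$V(0)\ge\gamma V(\ell)\,\hat p_j,\qquad\hat p_j=(1-\alpha)^j+\sum_{i\le j}\alpha(1-\alpha)^{j-i}I_i.$$

Hoeffding's inequality gives $\Pr(\hat p_j<p/2)\le e^{-p^2/(2\alpha)}$. So, with probability tending to 1, we have $\hat p_j\ge p/2$ for all $j\le b/p$, and at most $3b/2$ of these gambles succeed. Work on this event, and suppose that $\tau(b)\le b/p$.

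Consider the period until every return action has been played $b$ times. During it, $V(\ell)\ge(1-\alpha)^b$. Let

$$Y=\max_{i<\ell}\gamma^{i/2}E(i,\text{forward}),$$

which starts at 1. Whenever a walk along the forward path begins, $Y\ge V(0)\ge\gamma^{\ell/2}V(\ell)$. By (2), the walk then multiplies $Y$ by at most $1-\alpha(1-\sqrt\gamma)$. The number of walks is therefore at most

$$1+\frac{b\ln\frac1{1-\alpha}+g\ell/2}{\alpha(1-\sqrt\gamma)}=\frac{(1+o(1))\,b}{1-\sqrt\gamma}.$$

Adding the successful gambles gives fewer than $kb$ arrivals at $\ell$ for small $\alpha$, a contradiction. Thus $\tau(b)>b/p=\frac12\gamma^{(3-S)/2}b$. ∎

We turn to Algorithm 1, under the hypotheses of Theorem 5. Let $\psi(\xi)=\max\{\kappa,1-e^{-\xi}\}$, which is 1-Lipschitz. We now use

$$u=\psi(x),\qquad\phi(x)=\int_g^x\frac{d\xi}{\psi(\xi)},\qquad F=\sum_z\phi(x(z)).$$

An update multiplies $E(z)$ by $1-\alpha\psi(\hat x)$, where $\hat x=\ln(E(z)/\tilde E)$. Hence $L$ and $h$ are nondecreasing, each increment of $L$ is at most $2\alpha$, and $d\le2\alpha$.

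Blocks now have $mW$ steps, and $n(z)$ is the number of plays of $z$ divided by $m$. Thus $|n|=W$. A block is *balanced* if $v_{\min}\ge(1-\epsilon)v_{\max}$. Put

$$\bar v=\frac W{\rho C^*},\qquad R=11\Lambda ZD,\qquad J=\left\lceil\frac{(1+6\epsilon)\rho C^*b}{mW}+\frac{2\Lambda}\alpha\right\rceil.$$

The choice of $W$ ensures that $W\ge\rho(R+1+16C^*)/\epsilon$ and $JW\le5W^5b$.

**Lemma 5.** *With probability at least $1-\delta$, the following hold in the first $J$ blocks.*

1. *Every block has $\mathrm{imb}(n)\le1$.*
2. *For every batch collected while $\mathrm{sp}(h)\le R$, the value $\hat x$ is within $1/W$ of the average of $x(z)$ over its sampling times.*

*Proof.* For part 1 it suffices to test indicator functions $\chi$ of sets of states. The sum of $\nabla\chi$ along a block is a telescoping term of size at most 1 plus a sum of $mW$ martingale differences of range at most 1. By the Azuma–Hoeffding inequality, part 1 fails with probability at most $J2^{S+1}e^{-m/(2W)}$.

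For part 2, fix a pair $z$ and a batch index, which is at most $JW$. The error is the average of $m$ martingale differences $h_t(s_{t+1})-\sum_{s'}T(s'\mid z)h_t(s')$. Replace a difference by 0 if that sample is never taken or if $\mathrm{sp}(h_t)>R$. The same inequality bounds the total failure probability by $2ZJWe^{-2m/(RW)^2}$.

Since $R\le W$, the choice of $m$ makes both bounds at most $\delta/2$. ∎

Work on this event. The next lemma replaces Lemma 3.

**Lemma 6.** *Suppose $\mathrm{sp}(h)\le R$ throughout one of the first $J$ blocks, and let $q=10\alpha SZ/\kappa\le1$.*

1. *If the block is not balanced, then $\Delta F\ge q/\epsilon-q$.*
2. *If it is balanced, then $\Delta F\ge-q$, every $n(z)\ge(1-2\epsilon)\bar v$, and $F\ge-3Z\Lambda/\kappa$ at its start.*

*Proof.* A pair $z$ is updated at most $W$ times in the block, and the number of updates is within 1 of $n(z)$. Hence $x(z)$ varies by at most $2\alpha W\le1/W$.

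Fix $\bar u(z)$ between the extreme values of $u(z)$. Every update after the first uses only samples from this block. By Lemma 5, it raises $L(z)/\alpha$ by an amount within $3/W$ of $\bar u(z)$. These errors total at most 3. The first update, the rounding of $n(z)$ and the leads contribute at most 2, 1 and 2. Therefore

$$|v(z^-)-n(z)\bar u(z)|\le8. \tag{6}$$

So $f(z)=v(z^-)/\bar u(z)$ has $\mathrm{imb}(f)\le9Z/\kappa$. As in Lemma 3, the mean value theorem and Lemma 1 give $\Delta F\ge\alpha\Gamma(v)-q$.

Some pair has $n(z)\ge W/Z$, so (6) gives $v_{\max}\ge\kappa W/(2Z)\ge30$. In an unbalanced block, it follows that

$$\alpha\Gamma(v)\ge\frac{\alpha\epsilon^2\kappa W}{2SDZ}\ge\frac q\epsilon.$$

This proves both bounds on $\Delta F$.

Now let the block be balanced. Evaluate $y=G+\nabla h=x+d+G-g$ at its start, and put $\hat v=v_{\max}+8$. Where $y\ge0$, (3) and (6) give

$$ny\le\hat vf^*y+n\big(G(1-1/\rho)+2\alpha\big).$$

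Where $y<0$, we have $x<0$ and $u=\kappa$. Then $n\ge(v_{\min}-8)/\kappa\ge2C^*\hat v\ge\hat v(f^*+C^*)$, so

$$ny\le\hat vf^*y-\hat vC^*|y|.$$

Let $Y=\sum_z\max\{0,-y(z)\}$. Sum these inequalities, using $\sum f^*y=GC^*$ and $\sum ny\ge GW-R$. The result is

$$\hat vC^*(G-Y)\ge GW/\rho-R-1>0.$$

Thus $Y\le G$ and $\hat v\ge\bar v-(R+1)/C^*$. By (6),

$$n(z)\ge v_{\min}-8\ge(1-\epsilon)\hat v-16\ge(1-2\epsilon)\bar v.$$

Finally, $\phi(x)\ge-\max\{0,g-x\}/\kappa$ and $g-x=G+d-y$. Hence $F\ge-(Z(G+1)+Y)/\kappa\ge-3Z\Lambda/\kappa$. ∎

It remains to control the span of $h$.

**Lemma 7.** *Always $F\le\Lambda C^*$. If $F\ge-4Z\Lambda/\kappa$ at the start of a block, then $\mathrm{sp}(h)\le R$ throughout that block.*

*Proof.* Write $x_+$ and $x_-$ for the positive and negative parts of $x$, and put $X=\sum x_-$. We have

$$\phi(x)\le x_++\ln\tfrac1{1-\gamma}-x_-/\kappa,\qquad\sum x_+\le\sum f^*x+\sum f^*x_-\le gC^*+C^*X.$$

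Therefore $F\le\Lambda C^*-X/(2\kappa)$, which gives the first claim.

If $F\ge-4Z\Lambda/\kappa$, then $X\le9Z\Lambda$ and $\nabla h\ge-X-g\ge-10Z\Lambda$. By (1), $\mathrm{sp}(h)\le10\Lambda ZD$. During the block the span grows by at most $2\alpha W\le1$. ∎

*Proof of Theorem 5.* Initially $F=0$. By Lemmas 6 and 7 and induction, each of the first $J$ blocks starts with $F\ge-4Z\Lambda/\kappa$. Indeed, an unbalanced block raises $F$, while a balanced block starts at $-3Z\Lambda/\kappa$ or above and loses at most 1. So Lemma 6 applies to all $J$ blocks.

If $J'$ of them are unbalanced, then $q(J'/\epsilon-J)\le\Lambda C^*$, and hence $J'\le\epsilon J+\Lambda/\alpha$. Every pair is therefore played at least

$$\big((1-\epsilon)J-\Lambda/\alpha\big)\,m(1-2\epsilon)\bar v\ge b$$

times. Consequently $\tau(b)\le mWJ\le(1+6\epsilon)\rho C^*b+3\Lambda mW^4$. ∎
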